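\documentclass[final,1p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{The Cost of Decomposing the Kernel in Context-Aware Local Polynomial Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Generalized Context-Aware Local Polynomial Regression (GC-LPR) fits a polynomial in $d$ Euclidean coordinates and weights the data by a product of $J$ kernels, one for each context. We ask how much accuracy is lost by requiring the weight to be a product. The regression function is $s$-H\"older in the fitting coordinates and Lipschitz in each context, and the contexts lie in general metric spaces. We compare the pointwise risk of the best nonnegative product kernel, with all shapes and bandwidths optimized, to the minimax risk over all estimators. When the contexts form independent blocks of size at most $B$, the largest possible ratio is
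\[
(1+o(1))\,\max\Big\{\frac{\log J}{2},\ \frac{s}{2s+d}\,\frac{B}{\log(B+1)}\Big\}^{2}
\qquad (J\to\infty),
\]
uniformly in $B$. The cost is thus $\frac14\log^2J$ for independent contexts and of order $J^2/\log^2J$ under arbitrary dependence. One kernel applied to the sum of the context distances stays within a constant of the minimax risk. Even with independent fair binary contexts, a product kernel can fall short of it when given exponentially more data.
\end{abstract}
\end{frontmatter}

\section{Introduction}

An observation can be close to a query in several ways at once: on a map, on a network, or through shared labels. The usual way to combine such notions in a local smoother is to give each its own kernel and multiply. \citet{shulman2026} builds GC-LPR on this decomposition. The polynomial is fitted in Euclidean coordinates $Z$, and contexts $C_1,\dots,C_J$ act only through a product of weights. That paper analyzes fixed context bandwidths. For strongly overlapping factors it suggests raising them to fractional powers or retuning their bandwidths.

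Both adjustments return another product, which prompts the question studied here. \emph{If every factor is chosen as well as possible, what does the product form itself cost?} Classical kernel theory suggests a modest constant. That theory, however, concerns a fixed number of continuous covariates with a smooth joint density, whereas contexts may be numerous, discrete and strongly dependent.

We determine the worst-case cost, including its leading constant, for every block size from independence to unrestricted dependence (Theorem~\ref{thm:main}). At the two extremes, the ratio of the best product-kernel risk to the minimax risk is asymptotic to
\[
\frac{\log^2J}{4}\quad\text{(independent contexts)},
\qquad
\Big(\frac{s}{2s+d}\Big)^2\frac{J^2}{\log^2J}\quad\text{(arbitrary dependence)}.
\]
The first value is attained by fair binary labels, the setting for which the Aitchison--Aitken kernel was designed. The constant in the second is the square of the classical rate exponent for the fitting coordinates. The upper bounds need no dimension or doubling condition on the contexts, and truncated exponential factors achieve them.

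The proof reduces the risk to two functionals of the context weight and then solves an extremal problem for those functionals. Sections~\ref{s:background} and~\ref{s:cost} set up the problem, Section~\ref{s:related} discusses earlier work, Section~\ref{s:theory} states the results, and Section~\ref{s:examples} gives two applications. The longer proofs are in the appendix.

\section{Background and Notation}
\label{s:background}

\subsection{Context-Aware Local Polynomial Regression}

Let $(Z_i,C_i,Y_i)$, $i\le n$, be i.i.d., with $Z_i\in\R^d$, $Y_i\in\R$, and context vector $C_i\in\Ccal=\prod_{j=1}^J\Ccal_j$. Each $(\Ccal_j,\rho_j)$ is a separable metric space. We place the query at $(0,c^\star)$. Let $\Phi(z)\in\R^M$ list the monomials of degree at most $p$, beginning with $1$. Given measurable weights $K\ge0$ on $\R^d$ and $W\ge0$ on $\Ccal$, with $W$ bounded, minimize
\begin{equation}
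\label{eq:loss}
\sum_{i=1}^n\big(Y_i-\Phi(Z_i)^\top\beta\big)^2\,K(Z_i)\,W(C_i)
\end{equation}
over $\beta$. The estimator $\hat m_{K,W}$ is the fitted intercept, clipped to $[-1,1]$. It is set to $0$ if the Gram matrix is singular. GC-LPR is the case of a \emph{product weight},
\[
W(c)=\prod_{j=1}^JK_j(c_j),\qquad K_j\ge0 .
\]
Bandwidths and the dependence on $c^\star$ are absorbed into $K$ and the $K_j$.

\subsection{Mean Distance and Effective Mass}

Write $S(c)=\sum_j\rho_j(c_j,c_j^\star)$, and let $\pi$ be the law of the context vector at $Z=0$. For a weight with $\int W\,d\pi>0$, define
\begin{equation}
\label{eq:bN}
b(W)=\frac{\int SW\,d\pi}{\int W\,d\pi},
\qquad
N(W)=\frac{\big(\int W\,d\pi\big)^2}{\int W^2\,d\pi}.
\end{equation}
The \emph{mean distance} $b(W)$ controls the bias from mixing contexts. The \emph{effective mass} $N(W)\le1$ is the fraction of the sample that the weight effectively retains.

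\section{The Cost of Decomposition}
\label{s:cost}

\subsection{Modeling Convention: Separate Smoothness}

Fix $d\ge1$, positive $s,L,\sigma$, and $p\ge\lceil s\rceil-1$. Put
\[
\gamma=\frac{s}{2s+d}.
\]
Let $\Fcal$ consist of the functions $m:\R^d\times\Ccal\to[-1,1]$ such that:
\begin{itemize}
\item for every $c$, the partial derivatives of $m(\cdot,c)$ of order $\lceil s\rceil-1$ are H\"older with exponent $s-\lceil s\rceil+1$ and constant $L$;
\item replacing one context $c_j$ by $c_j'$ changes $m$ by at most $\rho_j(c_j,c_j')$.
\end{itemize}
Lipschitz constants, and H\"older exponents below one, can be absorbed into the $\rho_j$. The second condition treats the contexts one at a time, as a product kernel does. It implies $|m(z,c)-m(z,c^\star)|\le S(c)$.

\subsection{Competing Estimators}

The risk of an estimator is $R(\hat m)=\sup_{m\in\Fcal}\E\big(\hat m-m(0,c^\star)\big)^2$. We compare
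\[
R^{\otimes}=\inf_{K}\ \inf_{W\text{ product}}R(\hat m_{K,W})
\qquad\text{with}\qquad
R^*=\inf_{\hat m}R(\hat m),
\]
where the last infimum is over all estimators. The kernels in $R^\otimes$ are nonrandom, but they may depend on $n$, the query, the metrics and the entire design law. They need not be monotone or radial, and all tempered kernels $K_j^{\alpha_j}$ are included.

The simplest alternative to a product is the \emph{pooled weight}
\[
W_r=\one\{S\le r\},\qquad b(W_r)\le r,\qquad N(W_r)=\pi(S\le r).
\]
It uses the same distances and the same fit \eqref{eq:loss}, but adds the distances before applying a kernel.

\section{Related Work}
\label{s:related}

\subsection{Product Kernels and Kernel Efficiency}

\citet{aitchison1976} introduced product kernels for binary vectors. \citet{racine2004} and \citet{hall2007} developed them for regression with mixed data. \citet{schafgans2026} derive rates and limit laws for the Nadaraya--Watson estimator on a product of metric spaces, in terms of the probabilities of small boxes. These regression theories, like that of \citet{shulman2026}, hold the number of factors fixed.

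For smooth Euclidean designs, product and spherical kernels differ by explicit efficiency constants \citep[Chapter~4]{wand1995}. \citet{fan1993} and \citet{fan1997} established the high minimax efficiency of local linear fitting in that setting. To our knowledge, the worst-case loss of the \emph{best} product kernel over general designs has not previously been determined, even in order of magnitude.

\subsection{Optimal Local Weights}

Optimal linear weights under a bound on the approximation error go back to \citet{sacks1978}; see \citet{anava2016} for a version based on a single metric. The near-optimality of linear rules for linear functionals is classical \citep{donoho1991}. Proposition~\ref{prop:benchmark} below is a routine instance of this theory, and we claim no novelty for the good behavior of the pooled weight. Our subject is the effect of the nonconvex constraint that the weights factorize.

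\subsection{Related Tools}

In coding theory, \citet{debris2022} observed that second-moment smoothing bounds are worse for Bernoulli noise than for uniform noise on a Hamming sphere of the same mean weight. The same effect underlies our binary example. We also borrow two devices. One is the representation of an exponential kernel as an average of random boxes \citep{rahimi2007,balog2016}. The other is the principle that the duality gap of a separable problem with one constraint is controlled by a single summand \citep{aubin1976}. The versions needed here are proved in full.

\section{Theoretical Properties}
\label{s:theory}

Fix a bounded kernel $K_0\ge0$ with positive integral, supported in $[-\frac12,\frac12]^d$. The letter $A$ denotes positive constants that depend only on $d,s,L,\sigma,p,K_0$, and $A_\delta$ may also depend on $\delta$. None of them depends on $n$, $J$, the metrics or $\pi$.

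\subsection{Assumptions}

\begin{assumption}[Data and design]
\label{ass:data}
$Y_i=m(Z_i,C_i)+\varepsilon_i$ with $m\in\Fcal$, where the $\varepsilon_i$ are independent centered Gaussians of variance $\sigma^2$, independent of the design. On $[-\frac12,\frac12]^d\times\Ccal$, the law of $(Z,C)$ has a density $f$ with respect to $dz\otimes\pi$, where $\pi$ is a probability measure, and $|f(z,c)-1|\le L\|z\|$.
\end{assumption}

The value $1$ fixes the scale of $Z$. The assumption lets the law of $C$ vary with $Z$, and it places no restriction on $\pi$.

\begin{assumption}[Block dependence]
\label{ass:block}
The set $\{1,\dots,J\}$ has a partition into blocks $I_k$ of size at most $B$ such that the vectors $(c_j)_{j\in I_k}$ are independent under $\pi$.
\end{assumption}

Thus $B=1$ means independence, and $B=J$ is no restriction. The \emph{cost of decomposition} is
\[
\Pi(J,B)=\sup\frac{R^\otimes}{R^*},
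\]
where the supremum runs over all sample sizes, metric spaces, queries and designs satisfying both assumptions. We will compare it with the square of
\[
\Lambda=\Lambda(J,B)=\max\Big\{\frac{\log J}{2},\ \frac{\gamma B}{\log(B+1)}\Big\}.
\]

\subsection{Bias and Variance}

The first result is a finite-sample bound at the point target $m(0,c^\star)$. It holds for every context weight.

\begin{proposition}[Risk of a context weight]
\label{prop:risk}
Under Assumption~\ref{ass:data}, let $\int W\,d\pi>0$ and $K=K_0(\cdot/h)$ with $h=(nN(W))^{-1/(2s+d)}$. For every $\delta\in(0,1]$,
\[
R(\hat m_{K,W})^{1/2}\le(1+\delta)\,b(W)+A_\delta\,\big(nN(W)\big)^{-\gamma}.
\]
\end{proposition}
Proof in \ref{app:risk}.

\begin{proposition}[Minimax benchmark]
\label{prop:benchmark}
Under Assumption~\ref{ass:data}, there is $r_0>0$, depending only on $d,s,L$, with the following property. For $\tau>0$, the radius
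\[
r=\sup\big\{u\in(0,r_0]:\ nu^{1/\gamma}\,\pi(S<u)\le\tau\big\}
\]
satisfies $R^*\ge(1-A\sqrt\tau)\,r^2$. Moreover, either $r=r_0$ or $nr^{1/\gamma}\pi(S\le r)\ge\tau$.
\end{proposition}
Proof in \ref{app:benchmark}. Take $\tau$ to be a small constant. Proposition~\ref{prop:risk}, or the trivial bound $R\le4$ when $r=r_0$, then gives
\begin{equation}
\label{eq:pooled}
R(\hat m_{K,W_r})\le A\,R^*
\end{equation}
for a suitable bandwidth. Any growth of $\Pi(J,B)$ is therefore due to the product form.

The next result is a converse to Proposition~\ref{prop:risk}. It shows that neither the choice of Euclidean kernel nor the negative weights of a polynomial fit can make up for a poor context weight.

\begin{proposition}[Converse for finite context spaces]
\label{prop:converse}
Let $\Ccal$ be finite, let $C\sim\pi$ have full support, and let $Z$ be uniform on $[-\frac12,\frac12]^d$ and independent of $C$. Fix $\nu>0$. At sample size $n$, use the model of Assumption~\ref{ass:data} with metrics $r_n\rho_j$, where $r_n=(\nu/n)^\gamma$. Then, with $b$ computed from the unscaled metrics $\rho_j$,
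\[
\liminf_{n\to\infty}\frac{(R^\otimes)^{1/2}}{r_n}
\ \ge\ \inf_{W\not\equiv0\ \mathrm{product}}\ \max\big\{b(W),\ \kappa_0\,(\nu N(W))^{-\gamma}\big\},
\]
where $\kappa_0>0$ depends only on $d,s,L,\sigma$.
\end{proposition}
Proof in \ref{app:converse}.

\subsection{What Product Weights Can Achieve}

It remains to find how large a mean distance a product weight needs in order to retain nearly as much mass as $\{S\le r\}$. The following upper bound is the main step.

\begin{proposition}[Replacing a ball by a product]
\label{prop:product}
For each $\delta\in(0,\frac12)$ there is $J_0=J_0(\delta,\gamma)$ such that the following holds for $J\ge J_0$ and $1\le B\le J$. Under Assumption~\ref{ass:block}, if $r>0$ and $\pi(S\le r)>0$, then some weight
\[
W(c)=\prod_{j=1}^Je^{-t_j\rho_j(c_j,c_j^\star)}\,\one\{\rho_j(c_j,c_j^\star)\le\eta_j\},\qquad t_j,\eta_j\ge0,
\]
satisfies
\[
b(W)\le(1+3\delta)\,\Lambda r,
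\qquad
N(W)\ge e^{-4}\Lambda^{-(1-\delta)/\gamma}\,\pi(S\le r).
\]
\end{proposition}
Proof in \ref{app:product}. The two terms in $\Lambda$ come from two different obstructions.

\begin{proposition}[Extremal context laws]
\label{prop:hard}
In both parts, $c^\star=0$ and $\rho_j(x,x')=|x-x'|$.
\begin{itemize}
\item[(a)] If $\pi$ is uniform on $\{0,1\}^J$, every nonzero product weight satisfies $N(W)\le2^{-J}e^{2b(W)}$.
\item[(b)] For integers $B,k\ge1$ and $\delta\in(0,\frac12)$, there are a finite set $\Acal\subset[0,\infty)$ containing $0$ and a law $\pi$ with full support on $\Acal^B$ such that every nonzero product weight satisfies
\[
b(W)\ge(1-2\delta)\,\frac Bk
\qquad\text{or}\qquad
N(W)\le\frac{2}{\delta^2}\,\frac{k!}{k^k}\,\pi(S\le1).
\]
\end{itemize}
\end{proposition}
Proof in \ref{app:hard}.
\begin{itemize}
\item \textbf{Uneven weights.} In (a), a product with small mean distance cannot spread its weight evenly over the neighbors of the query. A few cells dominate $\int W^2\,d\pi$.
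\item \textbf{Forced corners.} In (b), each useful observation differs from the query in only a few contexts. A product that retains many of them also gives positive weight to their coordinatewise maximum, which lies in a distant and much more populous group.
\end{itemize}

\subsection{The Cost}

\begin{theorem}[Cost of decomposition]
\label{thm:main}
As $J\to\infty$, uniformly in $1\le B\le J$,
\[
\Pi(J,B)=(1+o(1))\,\max\Big\{\frac{\log J}{2},\ \frac{s}{2s+d}\,\frac{B}{\log(B+1)}\Big\}^2 .
\]
\end{theorem}

\begin{proof}
Fix $\delta\in(0,\frac14)$. Note that $\Lambda\to\infty$ uniformly in $B$.

\emph{Upper bound.} Choose $\tau$ in Proposition~\ref{prop:benchmark} so that $R^*\ge(1-\delta)r^2$. If $r=r_0$, then $R^\otimes/R^*\le4/((1-\delta)r_0^2)=o(\Lambda^2)$. Otherwise $n\pi(S\le r)\ge\tau r^{-1/\gamma}$, and Propositions~\ref{prop:risk} and~\ref{prop:product} give
\[
(R^\otimes)^{1/2}\le(1+\delta)(1+3\delta)\,\Lambda r+A_\delta\,(e^4/\tau)^\gamma\Lambda^{1-\delta}r .
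\]
The last term is $o(\Lambda r)$, and $\delta$ is arbitrary.

\emph{Lower bound.} Use the setting of Proposition~\ref{prop:converse}, with $\pi$ chosen below and $\nu=\log\Lambda/\pi(S\le1)$. Here $S$ and $b$ refer to the unscaled metrics. Proposition~\ref{prop:risk}, applied to $\one\{S\le1\}$, gives
\[
(R^*)^{1/2}\le r_n\big(1+\delta+A_\delta(\log\Lambda)^{-\gamma}\big).
\]
It therefore suffices to show that, for large $J$, every nonzero product weight satisfies
\begin{equation}
\label{eq:either}
b(W)\ge(1-4\delta)\Lambda\qquad\text{or}\qquad\kappa_0(\nu N(W))^{-\gamma}\ge\Lambda .
\end{equation}

If $\Lambda=\frac12\log J$, take $\pi$ from Proposition~\ref{prop:hard}(a). Then $\pi(S\le1)=(J+1)2^{-J}$. Hence $b(W)<(1-4\delta)\Lambda$ implies $\nu N(W)\le J^{-4\delta}\log\Lambda$, which gives \eqref{eq:either}.

If $\Lambda=\gamma B/\log(B+1)$, then $B\to\infty$. Take $\pi$ from Proposition~\ref{prop:hard}(b) with $k=\lceil(1+\delta)\gamma^{-1}\log(B+1)\rceil$, and let the other $J-B$ context spaces be single points. For large $J$ we have $(1-2\delta)B/k\ge(1-4\delta)\Lambda$. In the other alternative, Stirling's formula gives $\nu N(W)\le B^{-(1+\delta)/\gamma+o(1)}$, so $\kappa_0(\nu N(W))^{-\gamma}\ge B\ge\Lambda$. This proves \eqref{eq:either}.
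\end{proof}

The two regimes meet at $B\sim(2\gamma)^{-1}\log J\,\log\log J$. Below this size, dependence within blocks adds nothing to the worst-case cost at first order.

\section{Applications}
\label{s:examples}

\subsection{Application 1: Independent Binary Labels}

Take $J=100$ fair binary labels. The Hamming ball of radius $2$ averages $5051$ cells. By Proposition~\ref{prop:hard}(a), a product weight with mean distance at most $2$ effectively averages at most $e^4<55$ cells. This covers the Aitchison--Aitken kernel with any choice of bandwidths. At larger radii the gap becomes exponential.

\begin{corollary}[Cost in observations]
\label{cor:data}
For every $F\ge1$ there is $c_F>0$ such that the following holds for all large $J$ and, given $J$, all large $n$. There is a problem with $J$ independent fair binary contexts, and a sample size $n'\ge e^{c_FJ}n$, for which every product kernel using $n'$ observations has at least $F$ times the risk of a pooled kernel using $n$ observations.
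\end{corollary}

\begin{proof}
Use the design of Proposition~\ref{prop:converse} with $\pi$ uniform on $\{0,1\}^J$. Let $u=\lfloor e^{-8F-2}J\rfloor$, so that $\pi(S\le u)\ge2^{-J}(J/u)^u\ge2^{-J}e^{(8F+2)u}$. Scale the metrics by $r=(n\pi(S\le u))^{-\gamma}$. By Proposition~\ref{prop:risk}, the weight $\one\{S\le u\}$ has root risk at most $(2u+A)r\le3ur$ at sample size $n$.

Let $n'=\lfloor e^u\rfloor n$. Then $r=(\nu/n')^\gamma$ with $\nu=\lfloor e^u\rfloor/\pi(S\le u)$. By Proposition~\ref{prop:hard}(a), a product weight with $b(W)\le4Fu$ has $\nu N(W)\le e^{-u}$. For large $J$ we have $\kappa_0e^{\gamma u}\ge4Fu$. Proposition~\ref{prop:converse} then shows that every product kernel has root risk at least $3Fur$ at sample size $n'$, once $n$ is large.
\end{proof}

\subsection{Application 2: Contexts with a Local Dimension}

The loss does not appear in the usual asymptotics. Fix the metrics and a law with $\pi(S\le u)\sim\omega u^q$ as $u\to0$, for some $\omega,q>0$. Euclidean contexts with a continuous positive density are an example. Integration by parts and dominated convergence give
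\[
b(e^{-tS})\sim q/t,\qquad N(e^{-tS})\sim\omega\,\Gamma(q+1)(2/t)^q\qquad(t\to\infty).
\]
Since $\Gamma(q+1)\ge(q/e)^q$, the product weight $e^{-tS}$ with $t=2q/(er)$ has $b\sim er/2$ and $N\ge(1-o(1))\pi(S\le r)$ as $r\to0$. Propositions~\ref{prop:risk} and~\ref{prop:benchmark} yield $\limsup_nR^\otimes/R^*\le A$, for all $J$ and $q$. The growth in Theorem~\ref{thm:main} thus comes from context laws that do not follow a power law at the smoothing scale, as can happen with labels and graphs.

\section{Conclusion}

Requiring one kernel factor per context has a worst-case cost of $\frac14\log^2J$ under independence and $(\gamma J/\log J)^2$ under arbitrary dependence. No choice of shapes, bandwidths or tempering exponents removes it. By \eqref{eq:pooled}, adding the context distances before applying a kernel reduces it to a constant and leaves the polynomial fit unchanged.

The theorem concerns pointwise risk and nonnegative, nonrandom kernels. It does not cover kernels selected from the responses, including the robust factor of \citet{shulman2026}. Assumption~\ref{ass:data} allows any overlap among the contexts, but generally excludes contexts that are functions of $Z$. Finally, the lower bounds take $n$ large for given $J$, with context effects of order $n^{-\gamma}$. We have not determined the smallest sample size at which the full cost appears.

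\appendix

\section{Proofs}

\subsection{Notation and Setup}

Fix a smooth $\phi:\R^d\to[0,1]$, supported in $[-\frac12,\frac12]^d$, with $\phi(0)=1$. For $u>0$ put $\phi_u(z)=\phi\big(z/(\kappa u^{1/s})\big)$. By scaling, we can choose $\kappa=\kappa(d,s,L)\ge1$ so that $u\phi_u$ satisfies the H\"older condition of $\Fcal$ for every $u$. The support of $\phi_u$ has volume at most $\kappa^du^{d/s}$. It lies in $[-\frac12,\frac12]^d$ when $u\le r_0:=\kappa^{-s}$. We repeatedly use $1/\gamma=2+d/s$.

\subsection{Proof of Proposition~\ref{prop:risk} (Risk of a context weight)}
\label{app:risk}

\begin{proof}
Normalize $\int W\,d\pi=1$, and write $b=b(W)$ and $N=N(W)$. We may assume $b<\infty$. Then $\int W^2d\pi=1/N$, $h^s=(nN)^{-\gamma}$ and $nh^dN=h^{-2s}$. Let $\delta'\in(0,1)$ be small. If $h>\delta'$, the claim follows from $R\le4$ once $A_\delta\ge2(\delta')^{-s}$. So assume $h\le\delta'$.

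Fix $m\in\Fcal$. Let $P_c$ be the Taylor polynomial of $m(\cdot,c)$ at $0$ of degree $\lceil s\rceil-1$. With $U_i=Z_i/h$, define
\begin{align*}
G_n&=\frac1{nh^d}\sum_iK_0(U_i)W(C_i)\,\Phi(U_i)\Phi(U_i)^\top,\\
T_n&=\frac1{nh^d}\sum_iK_0(U_i)W(C_i)\,\Phi(U_i)\big(Y_i-P_{c^\star}(Z_i)\big).
\end{align*}
Least squares reproduces $P_{c^\star}$. So when $G_n$ is invertible, the error before clipping is $e_1^\top G_n^{-1}T_n$, and clipping can only reduce its size.

Put $\Delta(z,c)=m(z,c)-P_{c^\star}(z)$. For $u$ in the support of $K_0$,
\begin{equation}
\label{eq:Delta}
|\Delta(hu,c)|\le\min\{S(c),2\}+Ah^s,
\qquad
|\Delta(hu,c)-(P_c-P_{c^\star})(hu)|\le Ah^s .
\end{equation}
Hence each entry of $G_n$ and $T_n$ has variance at most $A/(nh^dN)=Ah^{2s}$. Also $\|\E G_n-M_0\|\le Ah$, where $M_0=\int K_0\Phi\Phi^\top$ is positive definite. Next,
\[
\E T_n=\iint K_0(u)\Phi(u)\,\Delta(hu,c)\,f(hu,c)\,W(c)\,du\,\pi(dc).
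\]
By \eqref{eq:Delta}, $\|\E T_n\|\le A(b+h^s)$, and replacing $f$ by $1$ changes $\E T_n$ by at most $Ah(b+h^s)$. Every polynomial $Q$ of degree at most $p$ satisfies $e_1^\top M_0^{-1}\int K_0\Phi Q=Q(0)$, and $|(P_c-P_{c^\star})(0)|\le S(c)$. Therefore
\[
|e_1^\top M_0^{-1}\E T_n|\le b+A(hb+h^s).
\]

By Chebyshev's inequality, $\|G_n-\E G_n\|\le\delta'$ outside an event of probability at most $Ah^{2s}/(\delta')^2$. When this bound holds and $\delta'$ is small, $G_n$ is invertible with $\|G_n^{-1}-M_0^{-1}\|\le A\delta'$, and
\[
|e_1^\top G_n^{-1}T_n|\le(1+A\delta')\,b+Ah^s+A\|T_n-\E T_n\| .
\]
On the exceptional event the error is at most $2$. Take $L^2$ norms and choose $\delta'$ with $A\delta'\le\delta$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:benchmark} (Minimax benchmark)}
\label{app:benchmark}

\begin{proof}
The map $u\mapsto u^{1/\gamma}\pi(S<u)$ is nondecreasing, left-continuous, and tends to $0$ at $0$. Hence $r>0$ and $nr^{1/\gamma}\pi(S<r)\le\tau$. If $r<r_0$, letting $u\downarrow r$ gives $nr^{1/\gamma}\pi(S\le r)\ge\tau$.

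Let $g(z,c)=\phi_r(z)(r-S(c))_+$. Both $g$ and $-g$ belong to $\Fcal$, and their values at the query are $\pm r$. The Kullback--Leibler divergence between the two laws of the sample is
\[
2n\sigma^{-2}\,\E g(Z,C)^2\le Anr^{2+d/s}\pi(S<r)\le A\tau .
\]
By Pinsker's inequality, the minimum of the two densities has integral at least $1-A\sqrt\tau$. Since $\frac12\{(x-r)^2+(x+r)^2\}\ge r^2$ for all $x$, every estimator has average risk at least $(1-A\sqrt\tau)r^2$ over the two hypotheses.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse} (Converse for finite context spaces)}
\label{app:converse}

\begin{proof}
Let $T$ be the infimum in the statement. It is finite, and it is positive because $N\le1$. Take any sequence of Euclidean kernels $K$ and product weights $W$, indexed by $n$, and write $r=r_n$. We must show that $\liminf_n r^{-2}R(\hat m_{K,W})\ge T^2$.

\emph{Step 1: test functions.} For independent uniform signs $\omega_1,\omega_2$, let
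\[
m(z,c)=r\big(\omega_1S(c)+2T\omega_2\,\phi_{2Tr}(z)\big),
\]
where $S$ is unscaled. For large $n$, all four functions lie in $\Fcal$. When the Gram matrix is nonsingular, the unclipped estimator is $\sum_iw_iY_i$, where
\[
\sum_iw_i=1,\qquad w_i=W(C_i)K(Z_i)Q(Z_i),
\]
and $Q$ is a design-dependent polynomial of degree at most $p$. Put $\alpha=\sum_iw_i\phi_{2Tr}(Z_i)$. The unclipped error, divided by $r$, is
\[
\zeta=\omega_1\sum_iw_iS(C_i)+2T\omega_2(\alpha-1)+r^{-1}\sum_iw_i\varepsilon_i .
\]
Its second moment given the design is
\begin{equation}
\label{eq:V}
V=\Big(\sum_iw_iS(C_i)\Big)^2+4T^2(1-\alpha)^2+\sigma^2r^{-2}\|w\|_2^2 .
\end{equation}
When the Gram matrix is singular, $\zeta=-2T\omega_2$ and $V=4T^2$. We will show that $V\ge T^2-o_P(1)$. For this we may assume $W\not\equiv0$, and work on the event that the Gram matrix is nonsingular and $\|w\|_2\le Tr/\sigma$.

\emph{Step 2: the weight carried by each context.} Normalize $\max W=1$, and let the maximum be attained at $c^0\in\Ccal$. Write $\pi_c=\pi(\{c\})$ and $q_c=\pi_cW(c)/\int W\,d\pi$. For $\psi\in\{1,\phi_{2Tr}\}$, put $\alpha_c=\sum_{i:C_i=c}w_i\psi(Z_i)$. We claim that
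\begin{equation}
\label{eq:share}
\alpha_c=q_c\sum_iw_i\psi(Z_i)+o_P(1)\qquad(c\in\Ccal).
\end{equation}

Fix $c\ne c^0$. Condition on all the $Z_i$ and on the set $I=\{i:C_i\in\{c,c^0\}\}$. The variables
\[
\xi_i=\frac{\one\{C_i=c\}}{\pi_c}-\frac{\one\{C_i=c^0\}}{\pi_{c^0}},\qquad i\in I,
\]
are then independent, centered, and bounded by $1/\pi_{\min}$, where $\pi_{\min}=\min_{c'}\pi_{c'}$. Consider the vector $u=\big(W(c)K(Z_i)Q(Z_i)\psi(Z_i)\big)_{i\in I}$. It satisfies $|u_i|\le|w_i|$. Whatever $Q$ is, $u$ lies in a subspace of dimension at most $M$ that is fixed by the conditioning. Let $P$ be the orthogonal projection onto this subspace. Then $\E\|P\xi\|_2^2\le M/\pi_{\min}^2$, and
\[
\Big|\frac{\alpha_c}{\pi_c}-W(c)\frac{\alpha_{c^0}}{\pi_{c^0}}\Big|
=|\langle\xi,u\rangle|\le\|P\xi\|_2\,\|w\|_2=o_P(1).
\]
Thus $\alpha_c=\pi_cW(c)\alpha_{c^0}/\pi_{c^0}+o_P(1)$ for every $c$. Summing over the finite set $\Ccal$ and eliminating $\alpha_{c^0}$ gives \eqref{eq:share}.

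\emph{Step 3: the bound on $V$.} Suppose $b(W)\ge T$. By \eqref{eq:share} with $\psi=1$, the first term of \eqref{eq:V} is $b(W)^2+o_P(1)$, which suffices.

Otherwise the definition of $T$ gives $\nu N(W)\le(\kappa_0/T)^{1/\gamma}$. If $|\alpha-1|\ge\frac12$, the second term of \eqref{eq:V} suffices, so let $\frac12<\alpha<\frac32$. The number of $i$ with $C_i=c$ and $\phi_{2Tr}(Z_i)\ne0$ is binomial, and $nr^{d/s}=\nu r^{-2}\to\infty$. With probability tending to one, this number is therefore at most $A_0\pi_c\nu T^{d/s}r^{-2}$ for all $c$, where $A_0=2^{1+d/s}\kappa^d$. Apply the Cauchy--Schwarz inequality within each context, followed by \eqref{eq:share} and $\sum_cq_c^2/\pi_c=1/N(W)$:
\[
\frac{\sigma^2\|w\|_2^2}{r^2}
\ge\frac{\sigma^2}{A_0\nu T^{d/s}}\sum_c\frac{(q_c\alpha+o_P(1))^2}{\pi_c}
\ge\frac{\sigma^2T^2}{4A_0\kappa_0^{1/\gamma}}-o_P(1).
\]
With $\kappa_0=(\sigma^2/(4A_0))^\gamma$, we obtain $V\ge T^2-o_P(1)$ in every case.

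\emph{Step 4: clipping.} For large $n$ we have $|m(0,c^\star)|\le\frac12$. The squared error after clipping, divided by $r^2$, is then at least $\min\{\zeta^2,U\}$ with $U=1/(4r^2)$. Given the design, $\zeta$ is a sum of independent multiples of signs and a centered Gaussian, so its fourth moment is at most $3V^2$. Apply $\min\{x,U\}\ge x-x^2/U$ to $x=\zeta^2\min\{1,T^2/V\}\le\zeta^2$. This gives
\[
r^{-2}R(\hat m_{K,W})\ge\E\min\{V,T^2\}-3T^4/U\longrightarrow T^2. \qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:product} (Replacing a ball by a product)}
\label{app:product}

\begin{proof}
Rescale the metrics so that $r=1$. Write $x_j=\rho_j(c_j,c_j^\star)$ and $S_k=\sum_{j\in I_k}x_j$. All $o(1)$ terms refer to $J\to\infty$ and are uniform in $B$ and $\pi$. From $B/\log(B+1)\le\Lambda/\gamma$ we get, for large $J$,
\begin{equation}
\label{eq:B}
B\le(1+o(1))\gamma^{-1}\Lambda\log\Lambda\le\Lambda^2 .
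\end{equation}

\emph{Step 1: a random box bounds each block.} Put
\[
\ell=\frac{1-\delta}{\gamma}\log\Lambda,\qquad
\theta=\ell^{-1/2},\qquad
u=\frac{B}{1-\theta}+\frac{\log(2J)}{\theta},\qquad
D=1+\frac u\ell .
\]
By \eqref{eq:B} and $\log J\le2\Lambda$, we have $D\le(1+o(1))\Lambda/(1-\delta)\le(1+2\delta)\Lambda$. A sum of at most $B$ independent standard exponentials exceeds $u$ with probability at most $e^{-\theta u}(1-\theta)^{-B}\le1/(2J)$.

Let $\eta_1,\dots,\eta_J$ be independent exponentials of rate $\ell$. A given point with $S\le1$ lies in the box $\{x_j\le\eta_j\ \forall j\}$ with probability $e^{-\ell S}\ge e^{-\ell}$. Conditionally on this event, the $\eta_j-x_j$ are again independent exponentials of rate $\ell$. By a union bound over the blocks, with conditional probability at least $\frac12$ we have $\sum_{j\in I_k}\eta_j\le D$ for all $k$.

Integrating over $\{S\le1\}$, we find a fixed box such that the restriction $\mu$ of $\pi$ to it satisfies
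\begin{equation}
\label{eq:box}
\mu(S\le1)\ge\tfrac12\Lambda^{-(1-\delta)/\gamma}\pi(S\le1),
\qquad S_k\le D\quad\mu\text{-a.e.\ for all }k .
\end{equation}
This restriction is still a product over blocks, $\mu=\bigotimes_k\mu_k$, and each $\mu_k$ has mass at most one.

\emph{Step 2: a common Lagrange multiplier.} Consider the weights on block $k$ of the form $\prod_{j\in I_k}e^{-t_jx_j}\one\{x_j\le\eta_j'\}$ that have positive $\mu_k$-integral. Define $(b_k,N_k)$ for each of them by \eqref{eq:bN}, using $\mu_k$ and $S_k$. Let $\Gamma_k\subset[0,D]\times[0,1]$ be the closure of the set of these pairs.

A \emph{selection} is a choice of one point from each $\Gamma_k$. Its totals are $b=\sum_kb_k$ and $N=\prod_kN_k$. Multiplying block weights and the indicator of the box shows that $(b,N)$ is a limit of pairs $(b(W),N(W))$, with $W$ of the required form. Put $a=\sqrt\Lambda$. By \eqref{eq:box} and $e^{-3}/2>e^{-4}$, it suffices to find a selection with
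\begin{equation}
\label{eq:goal}
b\le a+\max\big\{D,\ (\tfrac12+o(1))\log J\big\},
\qquad
\log N\ge\log\mu(S\le1)-3 .
\end{equation}

For $\lambda\ge0$, define
\[
v_k=\log\max_{\Gamma_k}N_ke^{-\lambda b_k},\qquad v=\sum_kv_k .
\]
These quantities are finite and continuous in $\lambda$. Call a selection \emph{$\lambda$-optimal} if it attains each maximum, that is, if $\log N_k=v_k+\lambda b_k$ for all $k$.

Since $\mu(S\le1)>0$, the weight $e^{-tS}$ with large $t$ gives a selection with $b\le2$ and $N=N_0>0$. Every $\lambda$-optimal selection thus has $e^{-\lambda b}\ge N_0e^{-2\lambda}$, and hence $b\le a$ when $\lambda$ is large. From now on, let $\lambda$ be the infimum of the multipliers at which some optimal selection has $b\le a$. By compactness there is a $\lambda$-optimal selection $\Sigma^-$ with $b\le a$.

If $\lambda=0$, then $\Sigma^-$ has $N=\mu(\Ccal)$, and \eqref{eq:goal} holds. So let $\lambda>0$. A limit from below gives a $\lambda$-optimal selection with $b\ge a$. Move from $\Sigma^-$ to this selection one block at a time. Each intermediate selection is $\lambda$-optimal, and each move changes $b$ by at most $D$. We obtain a $\lambda$-optimal selection $\Sigma^+$ with
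\begin{equation}
\label{eq:plus}
a\le b\le a+D,\qquad\log N\ge v+\lambda a .
\end{equation}

\emph{Step 3: a differential inequality.} For $t\ge0$, let
\[
y_k(t)=\log\int e^{-t\lambda S_k}\,d\mu_k-v_k .
\]
This function is smooth and nonincreasing. The block weight $e^{-t\lambda S_k}$ is admissible, and it has
\begin{equation}
\label{eq:exp}
\log N_k=v_k+2y_k(t)-y_k(2t),\qquad\lambda b_k=-y_k'(t).
\end{equation}
By the definition of $v_k$, it follows that $2y_k(t)-y_k(2t)+y_k'(t)\le0$. Since $y_k(2t)\le y_k(t)$, we get $y_k+y_k'\le0$. That is,
\begin{equation}
\label{eq:decay}
t\mapsto e^ty_k(t)\quad\text{is nonincreasing.}
\end{equation}

We also need an initial value. The indicator of a box $\{x_j\le\eta_j',\ j\in I_k\}$ of positive mass has $N_k=\mu_k(\text{box})$ and $b_k\le\sum_j\eta_j'$. So every such box satisfies $\mu_k(\text{box})\le\exp(v_k+\lambda\sum_j\eta_j')$, as does every box of mass zero. Averaging over independent exponentials $\eta_j'$ of rate $2\lambda$ gives $e^{y_k(2)}\le2^{|I_k|}$.

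Put $\bar y=\sum_k(y_k)_+$. By \eqref{eq:decay}, $e^t\bar y(t)$ is nonincreasing, and
\begin{equation}
\label{eq:start}
y_k(t)\le Be^{2-t},\qquad\bar y(t)\le Je^{2-t}\qquad(t\ge2).
\end{equation}
Let $t_0$ be the least $t\ge2$ with $\bar y(t)\le\lambda+1$. Markov's inequality gives $\mu(S\le1)\le e^{t_0\lambda}\int e^{-t_0\lambda S}d\mu$, and therefore
\begin{equation}
\label{eq:markov}
\log\mu(S\le1)\le v+\lambda t_0+\bar y(t_0)\le v+\lambda(t_0+1)+1 .
\end{equation}
If $t_0+1\le a$, then \eqref{eq:plus} and \eqref{eq:markov} show that $\Sigma^+$ satisfies \eqref{eq:goal}.

\emph{Step 4: small gains from many blocks.} Suppose now that $t_0+1>a$. Then $t_0>2$, so $\bar y(t_0)=\lambda+1$. Put
\[
t_1=2+2\log\Lambda,\qquad t_2=t_0-\log(t_0+1).
\]
Because $t_0+1>\sqrt\Lambda$, we have $t_2-t_1=(1-o(1))(t_0+1)$. For $t\in[t_1,t_2]$, the monotonicity of $e^t\bar y(t)$, together with \eqref{eq:B} and \eqref{eq:start}, gives
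\begin{equation}
\label{eq:window}
(\lambda+1)(t_0+1)\le\bar y(t)\le J,\qquad y_k(t)\le1 .
\end{equation}

Thus $\log\bar y$ decreases by at most $\log J$ on $[t_1,t_2]$. Outside a finite set of points, $\bar y$ is continuously differentiable with $\bar y'=\sum_{k:y_k>0}y_k'$. Hence there is $t\in[t_1,t_2]$ such that
\[
\sum_{k:y_k(t)>0}\big(-y_k'(t)\big)\le\chi\,\bar y(t),
\qquad\text{where }\chi=\frac{\log J}{t_2-t_1}.
\]
Fix this $t$, and put $g=\lambda(t_0+1)/(2-e^{-t})$. List the blocks with $y_k(t)>0$ in increasing order of $-y_k'(t)/y_k(t)$. Let $\mathcal I$ be the longest initial segment, possibly empty, with $\sum_{k\in\mathcal I}y_k(t)\le g$. By \eqref{eq:window}, $\bar y(t)>g$ and each term is at most one. This fact and the ordering give, respectively,
\[
\sum_{k\in\mathcal I}y_k(t)\ge g-1,
\qquad
\sum_{k\in\mathcal I}\big(-y_k'(t)\big)\le\chi\sum_{k\in\mathcal I}y_k(t)\le\chi g .
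\]

Use the weight $e^{-t\lambda S_k}$ on the blocks in $\mathcal I$, and keep $\Sigma^-$ on the others, where $\log N_k\ge v_k$. By \eqref{eq:decay}, $y_k(2t)\le e^{-t}y_k(t)$. So \eqref{eq:exp} and \eqref{eq:markov} show that this selection has
\begin{align*}
\log N&\ge v+(2-e^{-t})(g-1)\ge v+\lambda(t_0+1)-2\ge\log\mu(S\le1)-3,\\
b&\le a+\frac{\chi g}{\lambda}
=a+\frac{(t_0+1)\log J}{(2-e^{-t})(t_2-t_1)}
=a+\big(\tfrac12+o(1)\big)\log J .
\end{align*}
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard} (Extremal context laws)}
\label{app:hard}

\begin{proof}
(a) Put $a_j=K_j(1)/(K_j(0)+K_j(1))$. Then
\[
b(W)=\sum_ja_j,\qquad N(W)=2^{-J}\prod_j(1-2a_j+2a_j^2)^{-1}.
\]
The claim follows from $e^{-2a}\le1-2a+2a^2$ for $a\ge0$.

(b) \emph{Step 1: a law that small boxes rarely cover.} Let
\[
x_i=\frac1k\sum_{l=i}^k\frac1l\quad(1\le i\le k),\qquad x_{k+1}=0,\qquad\Acal=\{x_1,\dots,x_{k+1}\}.
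\]
Then $\sum_ix_i=1$. Assign each of $x_1,\dots,x_k$ to an independent uniform coordinate in $\{1,\dots,B\}$. Give each coordinate the largest value assigned to it, or $0$ if it receives none. The resulting law $\mu$ on $\Acal^B$ is supported in $\{S\le1\}$.

For $\eta\in\Acal^B$, write $[0,\eta]=\{c:c_j\le\eta_j\ \forall j\}$ and $G(x)=B^{-1}\#\{j:\eta_j\ge x\}$. Then $\mu([0,\eta])=\prod_{i\le k}G(x_i)$. Since $x_i-x_{i+1}=1/(ki)$, the arithmetic--geometric mean inequality gives
\[
\frac{S(\eta)}{B}=\int_0^\infty G(x)\,dx
\ge\frac1k\sum_{i=1}^k\frac{G(x_i)}{i}
\ge\Big(\frac{\mu([0,\eta])}{k!}\Big)^{1/k}.
\]
With $\theta=k!/k^k\le1$ and $E=\{S\le B/k\}$, we conclude that
\begin{equation}
\label{eq:cover}
\mu([0,\eta])\le\theta\qquad\text{for all }\eta\in E .
\end{equation}

\emph{Step 2: the design.} Let $\upsilon$ be the uniform law on $\Acal^B$, and set
\[
\zeta=\frac{\delta\theta}{2|\Acal|^B},\qquad
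\Theta=\frac{2|\Acal|^B}{\delta\zeta^B},\qquad
\tilde\pi=\mu+\theta\upsilon+\Theta\,\upsilon|_{E^c}.
\]
Let $\pi$ be $\tilde\pi$ normalized to mass one. Note that $\tilde\pi(E)\le2$ and $\tilde\pi(S\le1)\ge1$. If $\tilde N$ denotes the effective mass computed with $\tilde\pi$, then
\[
\frac{N(W)}{\pi(S\le1)}=\frac{\tilde N(W)}{\tilde\pi(S\le1)}\le\tilde N(W).
\]
We may therefore assume $\tilde N(W)>2\theta/\delta^2$. Let $q$ be the probability measure proportional to $W\,d\tilde\pi$. Since $b(W)\ge(1-q(E))B/k$, it suffices to prove $q(E)\le2\delta$.

\emph{Step 3: the corner.} Normalize each factor so that $\max K_j=1$, and let $\eta_j=\max\{x\in\Acal:K_j(x)\ge\zeta\}$. Then $W(\eta)\ge\zeta^B$, and $W<\zeta$ outside $[0,\eta]$.

If $\eta\notin E$, then $\int W\,d\tilde\pi\ge\Theta|\Acal|^{-B}\zeta^B=2/\delta$, and so $q(E)\le\delta$.

If $\eta\in E$, then $[0,\eta]\subset E$, and \eqref{eq:cover} gives $\tilde\pi([0,\eta])\le2\theta$. By the Cauchy--Schwarz inequality,
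\[
q([0,\eta])^2\le2\theta/\tilde N(W)<\delta^2 .
\]
Also $W=1$ at some point, so $\int W\,d\tilde\pi\ge\theta|\Acal|^{-B}$. Hence $q(E\setminus[0,\eta])\le2\zeta|\Acal|^B/\theta=\delta$. Adding the two bounds gives $q(E)\le2\delta$.
\end{proof}

\end{document}
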